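# Critical Temperatures for the Convergence of Relative Policy Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Relative Policy Optimization (RPO) evaluates a policy in a source Markov Decision Process (MDP) and improves it using one transition of a target MDP. We ask when this loop converges. For tabular RPO with entropy temperature $\alpha$, a small dynamics gap $\delta$ and horizon $H=1/(1-\gamma)$, we find two exact worst-case thresholds for $\alpha/\delta$. Above the first, which is about $2H$, RPO with one critic backup per policy update converges to a unique fixed point. Below it, finding an approximate fixed point is PPAD-complete. The second, about $H^{3/2}/\sqrt2$, is the stability threshold of RPO with an exact critic. A more accurate critic can therefore destroy convergence, and two backups already require a temperature of order $\delta H^{3/2}$. We also prove that a temperature of this order gives global convergence with an exact critic. The proof uses a new error bound for soft policy iteration that is linear in the horizon, where the standard bounds are quadratic.

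## 1 Introduction

Reinforcement learning (RL) is often applied where a simulator is cheap and the real environment is expensive. Xu et al. (2024) proposed a division of labor for this setting. In their RPO algorithm, the critic is trained in the source environment, and the target environment supplies the one transition used in policy improvement. They derive the update from a lower bound on the difference between the returns in the two environments. In their experiments, RPO works for nearby dynamics and becomes unstable for distant ones. They also suggest updating the critic more often than the policy, since source data is cheap.

Their lower bound contains a penalty that does not vanish with the policy step, so it gives no convergence guarantee. This leaves a basic question: *when does RPO converge, and does a better critic help?*

Three lines of earlier work come close to this question.

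The first is error propagation. Without model mismatch, regularized policy iteration converges for any number of critic backups (Geist, Scherrer, and Pietquin 2019). With errors of size $\varepsilon$, the standard bounds on the limiting loss are of order $H^2\varepsilon$ (Scherrer et al. 2015; Geist, Scherrer, and Pietquin 2019; Cen et al. 2022). The factor $H^2$ is tight without regularization (Bertsekas and Tsitsiklis 1996). These bounds allow the iterates to oscillate forever. Operator splitting (Rakhsha et al. 2022) converges for small gaps, but it adds a reward correction that RPO does not have.

The second is stabilization by smoothing. Perkins and Precup (2002) prove convergence of approximate policy iteration when the improvement step is smooth enough. Asadi and Littman (2017) show that Boltzmann backups can be expansive. Cao and Wang (2026) study regularized policy iteration in time-inconsistent MDPs, proving convergence under strong discounting and giving a cycle under weak discounting. Wang (2026) finds a sharp threshold for affine logit maps. None of these results identifies the temperature required by a dynamics gap.

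The third is equilibrium complexity. Stationary equilibria of stochastic games are PPAD-hard (Daskalakis, Golowich, and Zhang 2023), even with a single controller (Farina et al. 2026). Our problem has one agent, one reward function and two almost equal transition kernels.

In this paper, we answer the question in terms of two constants,

$$
\kappa_1=\frac{2\gamma H}{1+\sqrt{1-\gamma^2}},\qquad 
\kappa_2=\frac{\gamma H}{\sqrt{1-\gamma^2}} .
$$

They satisfy $\kappa_1<\kappa_2$. For $\gamma=0.99$, they are about $174$ and $702$. Fix $\gamma$, the number of actions and the ratio $\kappa=\alpha/\delta$. The following statements hold for all sufficiently small $\delta$, independently of the number of states. The negative results need only two actions.

| Range | Conclusion | Theorem |
|---|---|---|
| $\kappa>\kappa_1$ | The fixed point is unique, and RPO with one backup converges from every start. | 2 |
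| $\kappa<\kappa_1$ | Uniqueness can fail, and finding an approximate fixed point is PPAD-complete. | 3 |
| $\kappa>\kappa_2$ | The fixed point is stable for every number of backups. | 4 |
| $\kappa<\kappa_2$ | RPO with an exact critic can miss the fixed point from almost every start. | 5 |
| $\kappa<\kappa_2/2$ | RPO can be unstable for any given number $m\ge2$ of backups. | 5 |
| $\kappa>10H^{3/2}$ | RPO with an exact critic converges from every start. | 7 |

## 2 Preliminaries

**Soft Reinforcement Learning.** The source and target MDPs share a finite state space $\mathcal S$, a set of $A\ge2$ actions, a reward $r(s,a,s')\in[0,1]$ and a discount $\gamma\in(0,1)$. Their dynamics are $P$ and $P'$. We assume $D_{TV}(P(\cdot|s,a),P'(\cdot|s,a))\le\delta$ for all $(s,a)$, where $0<\delta<1$. We write $(Px)(s,a)=\sum_{s'}P(s'|s,a)x(s')$ and

$$
Q_V(s,a)=\sum_{s'}P(s'|s,a)\,[r(s,a,s')+\gamma V(s')],
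$$

and we define $Q'_V$ in the same way using $P'$. The soft Bellman operators of the source are

$$
T^\pi V(s)=\mathbb E_{a\sim\pi}[Q_V(s,a)-\alpha\log\pi(a|s)],\qquad TV(s)=\alpha\log\sum_a e^{Q_V(s,a)/\alpha}.
$$

Both are monotone $\gamma$-contractions in $\|\cdot\|_\infty$. Their fixed points are $V^\pi$ and $V^*$, and $V^\pi\le V^*$. With $\hat\pi_V\propto e^{Q_V/\alpha}$,

$$
T^\pi V=TV-\alpha\,\mathrm{KL}(\pi\,\|\,\hat\pi_V).\tag{1}
$$

Both operators preserve the cube $\mathcal V=[0,\bar H]^{\mathcal S}$, where $\bar H=H(1+\alpha\log A)$.

**Relative Policy Optimization.** The RPO objective of Xu et al. is the expectation of $r(s,a,s')+\gamma V(s')$, where $s'$ is drawn from the target and $V$ is the source critic. We add the entropy bonus of Soft Actor-Critic (Haarnoja et al. 2018), on which their algorithm is built. The maximizer at each state is

$$
\pi_V(a|s)\propto\exp\big(Q'_V(s,a)/\alpha\big).
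$$

One iteration of RPO with $m$ critic backups is the map

$$
\Phi_m(V)=(T^{\pi_V})^mV,\qquad \Phi_\infty(V)=V^{\pi_V}.\tag{2}
$$

The case $m=\infty$ is the exact critic. A step size $\eta\in(0,1]$ gives the map $(1-\eta)I+\eta\Phi_m$. For $m=\infty$, this is the KL-proximal update $\pi_{\rm new}\propto\pi^{1-\eta}\pi_{V^\pi}^{\eta}$.

The implementation of Xu et al. makes a further approximation, replacing the target transition by a source transition. In a tabular model with full coverage, that version is soft policy iteration in the source. We study the objective before this approximation.

**Fixed Points.** All the maps $\Phi_m$ have the same fixed points, namely the solutions of $V=V^{\pi_V}$. Brouwer's theorem gives at least one. We call a fixed point *stable* if the Jacobian there has spectral radius below one, which implies local geometric convergence. We call it *unstable* if the spectral radius exceeds one.

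**The Relative Bias.** Let $b_V=(Q'_V-Q_V)/\alpha$. For $V\in\mathcal V$, we have $r+\gamma V\in[0,\bar H]$, and hence

$$
|b_V|\le\frac\beta2,\qquad \beta:=\frac{2\delta\bar H}{\alpha}.\tag{3}
$$

If $\alpha=\kappa\delta$ and $\delta\to0$, then $\beta\to2H/\kappa$.

## 3 The Relative Jacobian Lemma

In ordinary soft policy iteration, a small change of the greedy policy has no first-order effect on the backup. In RPO, the policy is greedy for the other environment, and a covariance term remains.

**Lemma 1.** *For a critic $V$, define the linear maps*

$$
(Mx)(s)=\gamma\,\mathbb E_{a\sim\pi_V}(Px)(s,a),\qquad
(Nx)(s)=-\gamma\,\mathrm{Cov}_{a\sim\pi_V}\big(b_V(s,a),(P'x)(s,a)\big).
$$

*Then $D\Phi_1(V)=M+N$. If $V$ is a fixed point, then*

$$
D\Phi_m(V)=M^m+\sum_{j=0}^{m-1}M^jN,\qquad D\Phi_\infty(V)=(I-M)^{-1}N .
$$

The proof is in Appendix A. Two features of these formulas explain the two thresholds.

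- With one backup, $N$ essentially reweights the actions in $M$. The weights sum to one and are nonnegative when $\beta\le1$, so a bias of constant size is harmless.
- With several backups, the same covariance term is carried through different powers of $M$. It can then reinforce an oscillation, which requires only $\beta$ of order $H^{-1/2}$.

## 4 RPO with One Backup

**Theorem 2.** *On $\mathcal V$, the map $\Phi_1$ is Lipschitz in $\|\cdot\|_\infty$ with constant*

$$
L=\gamma\Big(1+\frac{(\beta-1)_+^2}{2\beta}+\delta\beta\Big).
$$

*If $L<1$, the fixed point is unique and $\Phi_1$ converges to it at rate $L$. This holds when $\alpha=\kappa\delta$, $\kappa>\kappa_1$ and $\delta$ is sufficiently small.*

The proof is in Appendix C. In this regime, a fixed point is computable to any precision in polynomial time. The next theorem shows that no polynomial-time algorithm can lower the threshold unless PPAD is tractable.

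**Theorem 3.** *Fix rationals $\gamma\in(0,1)$ and $\kappa\in(0,\kappa_1)$. There are $\delta_0,\epsilon_0>0$ with the following property. For every fixed rational $\delta\in(0,\delta_0]$ and $\alpha=\kappa\delta$, it is PPAD-complete, given two-action source and target MDPs with gap at most $\delta$, to find $V\in\mathcal V$ such that*

$$
\|\Phi_1(V)-V\|_\infty\le\epsilon_0\alpha .
$$

*Moreover, some such instance has at least three fixed points.*

The proof is in Appendix D. Thus contraction, uniqueness and tractability all end at the same temperature. Sly (2010) proved a coincidence of this kind between uniqueness and tractability for the hard-core model.

The hardness comes from the fixed-point condition of RPO, since each of the two MDPs is easy to solve separately. Theorem 2 also gives a goal for the dynamics-fitting step of Xu et al. For a small temperature and a long horizon, the gap needs to fall only to about $\alpha(1-\gamma)/2$.

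## 5 RPO with Several Backups

Bounding $(I-M)^{-1}$ and $N$ separately gives stability only when $\beta$ is of order $1/H$. A variance argument reaches order $H^{-1/2}$ with the exact constant.

**Theorem 4.** *Suppose that $\delta<1-\gamma^2$ and*

$$
\gamma\beta\,(1+2\sqrt\delta)<2\sqrt{1-\gamma^2-\delta}.
$$

*Then every fixed point is stable for every $m\in\{1,2,\dots,\infty\}$ and every step size. This holds when $\alpha=\kappa\delta$, $\kappa>\kappa_2$ and $\delta$ is sufficiently small.*

The proof is in Appendix E.

**Didactic Example.** Consider a walk on the torus $\mathbb Z_n^2$ with two actions, each of which increases one coordinate. With probability $\delta$, the walk instead exits to a good or a bad absorbing state. The source and target disagree only about which action leads to the good exit. The rewards make the two actions equally valuable in the target. Appendix F gives the exact specification.

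**Theorem 5.** *Fix $\gamma$ and $\kappa$, let $\alpha=\kappa\delta$, and take $\delta$ sufficiently small. The torus instance has a fixed point $\bar V$ whose policy is soft-optimal in the target. Moreover:*

1. *If $\kappa<\kappa_2$, then for some $n$, $\bar V$ is unstable for $\Phi_\infty$. The initial critics from which $\Phi_\infty$ converges to $\bar V$ form a set of Lebesgue measure zero.*
2. *If $\kappa<\kappa_2/2$, then for each $m\ge2$ there is an $n$ for which $\bar V$ is unstable for $\Phi_m$.*
3. *If $\kappa<\kappa_2/2$, then for some $n$, $\bar V$ is unstable for the exact critic with every step size $\eta\in(0,1]$.*

For $\kappa_1<\kappa<\kappa_2$, this example has only one fixed point. RPO with one backup therefore always converges to the optimal target policy, while RPO with an exact critic almost never converges. Part 3 shows that smaller policy steps improve the worst-case threshold by at most a factor of two.

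## 6 RPO with an Exact Critic

Theorem 4 is local. For a global result, we first need the iterates to approach the fixed point. Standard error propagation guarantees this only when $\beta$ is of order $1/H$. The following bound closes the gap. It concerns a single MDP and allows arbitrary errors.

**Theorem 6.** *Let $\pi_0$ be any policy, and let*

$$
\pi_{k+1}\propto\exp\big((Q_{V^{\pi_k}}+\xi_k)/\alpha\big),\qquad \|\xi_k\|_\infty\le\varepsilon\le\frac{\alpha}{4\sqrt H}.
$$

*Then*

$$
\|V^*-V^{\pi_k}\|_\infty\le\Big(\frac{1+\gamma}{2}\Big)^k\|V^*-V^{\pi_0}\|_\infty+\frac{2H\varepsilon^2}{\alpha}.
$$

The proof is in Appendix G. The usual recursion, even with the quadratic bound on the greedy error, gives $H^2\varepsilon^2/(2\alpha)$. The new error term is optimal up to a constant. Indeed, one state with two equally rewarding actions and errors $\pm\varepsilon$ has loss $(1+o(1))H\varepsilon^2/(2\alpha)$ as $\varepsilon/\alpha\to0$.

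**Theorem 7.** *If $\beta\sqrt H\le1/5$, then the fixed point is unique and $\Phi_\infty$ converges to it from every critic in $\mathcal V$. After $O(H\log(2+\bar H/\alpha))$ iterations, the error after $k$ further iterations is at most $\alpha(2/3)^k$. The hypothesis holds when $\alpha=\kappa\delta$, $\kappa>10H^{3/2}$ and $\delta$ is sufficiently small.*

The proof is in Appendix H. By Theorem 5, the exponent $3/2$ cannot be lowered.

## 7 Future Work

Our thresholds are exact as $\delta\to0$ for a fixed discount, and the phase boundary for large gaps remains to be found. For finite $m\ge2$, we have located the stability threshold within a factor of two, but we have not proved global convergence at this scale. It is also open whether the exact critic converges globally for every $\kappa>\kappa_2$. Finally, we have assumed exact expectations and tabular policies. Sampling and function approximation deserve separate study.

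## A Proof of Lemma 1

Perturb $V$ in direction $x$. At each state, $\pi=\pi_V$ has derivative

$$
\dot\pi(a)=\frac\gamma\alpha\,\pi(a)\big[(P'x)(s,a)-\mathbb E_\pi P'x\big].
$$

The contribution of this change to $T^\pi V$ is $\sum_a\dot\pi(a)[Q_V-\alpha\log\pi-\alpha]$. The bracket equals $-\alpha b_V$ plus a constant, and $\sum_a\dot\pi(a)=0$. The contribution is therefore $Nx$. The change of the argument of $T^\pi$ contributes $Mx$.

At a fixed point, every intermediate backup equals $V$. The derivative after $j$ backups thus satisfies $x_0=x$ and $x_{j+1}=Mx_j+Nx$. For $m=\infty$, differentiating the evaluation equation gives $x_\infty=Mx_\infty+Nx$. ∎

## B Some Useful Lemmas

Products and inequalities between functions on $\mathcal S$ are pointwise. Variances and standard deviations (sd) are over actions. For a policy $\pi$, let $M_\pi x=\gamma\mathbb E_\pi Px$ and $G_\pi=(I-M_\pi)^{-1}$. Then $G_\pi\ge I$ entrywise and $G_\pi\mathbf 1=H\mathbf 1$.

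**Lemma 8.** *Let $\pi'\propto\pi e^{q+\xi}$, where $|\xi|\le\varepsilon$ and $\max q-\min q\le\ell$. Then*

$$
\mathrm{KL}(\pi\|\pi')\le e^{2\ell}\,\mathrm{Var}_\pi(q)+\varepsilon^2 .
$$

*If $q=0$, the bound improves to $\varepsilon^2/2$.*

*Proof.* Let $q_0$ and $\xi_0$ be $q$ and $\xi$ centered under $\pi$. Then $\mathrm{KL}(\pi\|\pi')=\log\mathbb E_\pi e^{q_0+\xi_0}$. Hoeffding's lemma gives $\log\mathbb E e^{t\xi_0}\le t^2\varepsilon^2/2$, which settles the case $q=0$. Taylor's theorem gives $\log\mathbb E e^{2q_0}\le2e^{2\ell}\mathbb Eq_0^2$. By Cauchy–Schwarz, the divergence is at most $\frac12\log\mathbb Ee^{2q_0}+\frac12\log\mathbb Ee^{2\xi_0}$. ∎

**Lemma 9.** *For real $x$ and $f=(I-M_\pi)x$,*

$$
G_\pi\mathrm{Var}_\pi(\gamma Px)\le2G_\pi(xf)-x^2 .
$$

*Proof.* Jensen's inequality and $\gamma^2\le\gamma$ give

$$
\mathrm{Var}_\pi(\gamma Px)\le M_\pi(x^2)-(x-f)^2\le-(I-M_\pi)(x^2)+2xf .
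$$

Apply $G_\pi$. ∎

This is a form of the total variance estimate used by Azar, Munos, and Kappen (2013). Our use of it to absorb quadratic terms is borrowed from the theory of quadratic backward stochastic equations (Tevzadze 2008).

Both negative results use the following *exit instances*. There are two actions, $0$ and $1$. Two states $g$ and $z$ are absorbing in both MDPs. Every transition into $g$ pays $1$, and every transition into $z$ pays $0$. The other states are called inner states.

At each inner state, action $a$ has a distribution $p_a$ over inner states and an offset $k_a\in\mathbb R$. With probability $1-\delta$, both MDPs move according to $p_a$ and pay

$$
\frac12+\frac{\alpha k_a+(1-2a)\delta H/2}{1-\delta}.
$$

With probability $\delta$, the target sends action $1$ to $g$ and action $0$ to $z$, and the source does the reverse. For bounded offsets, $\alpha=\kappa\delta$ and small $\delta$, the rewards lie in $[0,1]$.

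The *exact exit values* are $V(z)=H\alpha\log2$ and $V(g)=H+V(z)$. Every fixed point takes these values. Put $\tilde\gamma=\gamma(1-\delta)$ and $\beta_0=2H/\kappa$, and let $\sigma(t)=1/(1+e^{-t})$.

**Lemma 10.** *Suppose that $V$ has the exact exit values. At an inner state $s$, let $y_a=k_a+\tilde\gamma\,\mathbb E_{p_a}V/\alpha$. Then $\pi_V(1|s)=\sigma(y_1-y_0)$, $b_V(s,1)=-b_V(s,0)=\beta_0/2$, and*

$$
\Phi_1(V)(s)/\alpha=C+y_0+F(y_1-y_0),\qquad F(t)=\log(1+e^t)-\beta_0\sigma(t),
$$

*where $C$ is the same at all inner states.*

*Proof.* The returns from the two exits differ by $1+\gamma H=H$, which gives $b_V$. In the target, the reward term $(1-2a)\delta H/2$ cancels this difference. Hence $Q'_V(s,a)/\alpha$ equals $y_a$ plus a common constant. Now use $\Phi_1(V)/\alpha=\log\sum_ae^{Q'_V/\alpha}-\mathbb E_{\pi_V}b_V$. ∎

## C Proof of Theorem 2

Fix $V\in\mathcal V$ and a state, and let $X=b_V-\mathbb E_{\pi_V}b_V$. Lemma 1 gives

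$$
(D\Phi_1x)(s)=\gamma\,\mathbb E[(1-X)Px]-\gamma\,\mathbb E[X(P'-P)x].
$$

By (3), $\mathbb E|X|\le\beta/2$. Also $|(P'-P)x|\le2\delta\|x\|_\infty$. The second term is thus at most $\gamma\delta\beta\|x\|_\infty$ in absolute value.

The variable $X$ has mean zero and lies in $[-u,\beta-u]$ for some $u\in[0,\beta]$. Bounding the convex function $(X-1)_+$ by its chord gives

$$
\mathbb E(X-1)_+\le\frac u\beta(\beta-u-1)_+\le\frac{(\beta-1)_+^2}{4\beta}.
$$

Since $\mathbb E|1-X|=1+2\mathbb E(X-1)_+$, we obtain $\|D\Phi_1\|_\infty\le L$ on the convex set $\mathcal V$. Banach's theorem applies when $L<1$.

As $\delta\to0$, $L$ tends to $\gamma$ if $\beta_0\le1$, and to $\gamma(\beta_0+\beta_0^{-1})/2$ otherwise. The limit is below one exactly when $\beta_0<(1+\sqrt{1-\gamma^2})/\gamma$, that is, when $\kappa>\kappa_1$. ∎

## D Proof of Theorem 3

The map $\Phi_1$ is a Lipschitz self-map of a cube and can be evaluated to any precision in polynomial time. Finding an approximate fixed point of such a map is in PPAD (Papadimitriou 1994; Etessami and Yannakakis 2010).

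For hardness, we use Pure-Circuit, which is PPAD-complete (Deligkas et al. 2022, Theorem 2.1). An instance is a circuit, possibly with cycles, in which each node is the output of exactly one gate. We must assign values in $\{0,1,\bot\}$ that satisfy two kinds of gates.

- NOR outputs $1$ if both inputs are $0$, and outputs $0$ if either input is $1$.
- PURIFY has one input and two outputs. At least one output lies in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs equal it.

**Step 1: An amplifying function.** For $t_0<0$, define

$$
\varphi(u)=u+F(t_0-u)-F(t_0+u).
$$

We have $F'=\sigma(1-\beta_0(1-\sigma))\le\sigma$. Hence

$$
\varphi'(u)\ge1-\sigma(t_0-u)-\sigma(t_0+u)>0 .
$$

Thus $\varphi$ is odd, increasing and Lipschitz. It is bounded by its limit $B=\beta_0-t_0$.

The condition $\kappa<\kappa_1$ gives $\beta_0>1$ and $\gamma(\beta_0+\beta_0^{-1})/2>1$. If $\sigma(t_0)=(\beta_0-1)/(2\beta_0)$, then $t_0<0$ and

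$$
\varphi'(0)=1-2F'(t_0)=(\beta_0+\beta_0^{-1})/2 .
$$

By continuity, we can fix rationals $t_0<0$ and $\gamma_0\in(0,\gamma)$ with $\gamma_0\varphi'(0)>1$. Take $\delta_0$ small enough that $\tilde\gamma\ge\gamma_0$.

**Step 2: Wires.** A wire $w$ is a pair of inner states $w^+,w^-$. Its signal is $x_w=(V(w^+)-V(w^-))/\alpha$. Consider an input

$$
u_w=h+\sum_jc_jx_j,\qquad |h|\le1,\quad\sum_j|c_j|\le\gamma_0 .
$$

Let $p^+$ put mass $|c_j|/\tilde\gamma$ on $j^+$ if $c_j>0$, and on $j^-$ otherwise. Let $p^-$ put the same mass on the other state of wire $j$. Both put their remaining mass on $w^+$.

At $w^\pm$, give action $0$ the distribution $p^\pm$ and offset $\pm h/2$. Give action $1$ the distribution $p^\mp$ and offset $t_0\mp h/2$. The offsets are bounded, so the rewards are valid for small $\delta_0$.

At $w^\pm$ we have $y_1-y_0=t_0\mp u_w$, and the two values of $y_0$ differ by $u_w$. For $V$ with exact exit values, Lemma 10 gives

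$$
\big(\Phi_1(V)(w^+)-\Phi_1(V)(w^-)\big)/\alpha=\varphi(u_w).\tag{4}
$$

Now let $V\in\mathcal V$ have residual at most $\epsilon_0\alpha$. Its values at $g$ and $z$ are within $H\epsilon_0\alpha$ of the exact ones. Resetting them leaves a residual of at most $(1+LH)\epsilon_0\alpha$, where $L$ is bounded uniformly over $\delta\le\delta_0$. Every wire therefore satisfies

$$
|x_w-\varphi(u_w)|\le C_1\epsilon_0\tag{5}
$$

for a constant $C_1$ depending only on $\gamma$ and $\kappa$. We take $C_1\epsilon_0\le1$, so that all signals satisfy $|x_w|\le B+1$.

**Step 3: Comparators.** The map $\psi(x)=\varphi(\gamma_0x)$ is odd, increasing and bounded, and $\psi'(0)>1$. It has a smallest positive fixed point $x_*$. It preserves $[-x_*,x_*]$, and its iterates increase to $x_*$ from every point of $(0,x_*]$. Choose a rational $\bar x$ with $|x_*/\bar x-1|\le0.02$, and write $Y_w=x_w/\bar x$.

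Consider an affine form $t=d_0+d_1Y_u+d_2Y_v$ with coefficients in $[-1,1]$. It satisfies $|t|\le t_{\max}:=1+2(B+1)/\bar x$. Choose a rational $\nu\in(0,1]$ and then an integer $\ell$ such that

$$
2\nu/\bar x\le\gamma_0,\qquad\varphi(\nu t_{\max})\le x_*,\qquad\psi^\ell(\varphi(\nu/4))\ge0.95\,\bar x .
$$

Form a chain of $\ell+1$ wires. The first has input $\nu t$, and each later wire has input $\gamma_0$ times the preceding signal. The chain has constant length. By (5), for a small enough constant $\epsilon_0$, its last signal is within $0.05\,\bar x$ of $\psi^\ell(\varphi(\nu t))$. Its normalized output $Y$ therefore satisfies

$$
|Y|\le1.1,\qquad t\ge\tfrac14\Rightarrow Y\ge0.9,\qquad t\le-\tfrac14\Rightarrow Y\le-0.9 .
$$

**Step 4: Gates.** Represent each circuit node by the output of one comparator. Decode $Y\ge0.9$ as $1$, $Y\le-0.9$ as $0$, and any other value as $\bot$.

For NOR with inputs $u,v$, use $t=-1-Y_u-Y_v$. If both inputs are $0$, then $t\ge0.8$. If either is $1$, then $t\le-0.8$.

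For PURIFY with input $u$, use the two forms $Y_u\pm\frac12$. At least one has magnitude at least $\frac12$. If $|Y_u|\ge0.9$, both have the sign of $Y_u$ and magnitude at least $0.4$.

All gates are satisfied. The instance has rational data and a number of states linear in the circuit size, which proves hardness.

Finally, take a single wire with input $\gamma_0x_w$. By (4), its two residuals are equal when $x_w\in\{0,\pm x_*\}$. Adding a constant $c$ to both inner values changes both residuals by $-(1-\tilde\gamma)c$. Each of the three signals thus extends to a fixed point. ∎

## E Proof of Theorem 4

Suppose that $D\Phi_mx=\lambda x$ at a fixed point, with $x\ne0$ complex and $|\lambda|\ge1$. Put $c=Nx$ and $K=M/\gamma$, so that $K$ is stochastic. Lemma 1 and a Neumann series give

$$
x=\sum_{t\ge0}z_t\gamma^tK^tc,\qquad|z_t|\le1 .\tag{6}
$$

Here $z_t=\lambda^{-1-\lfloor t/m\rfloor}$ for finite $m$, and $z_t=\lambda^{-1}$ for $m=\infty$.

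Write $v(y)=\mathrm{sd}(Py)$. At each state this is a seminorm in $y$, and $v(y)^2\le K|y|^2-|Ky|^2$ by Jensen's inequality. Cauchy–Schwarz and (3) give

$$
|c|\le\frac{\gamma\beta}2\big(v(x)+2\delta\|x\|_\infty\big).\tag{7}
$$

Let $\rho=1-\delta>\gamma^2$, and define

$$
R=\delta\sum_{t\ge0}\rho^tK^t,\qquad\|y\|_R=\big\|R|y|^2\big\|_\infty^{1/2}.
$$

The matrix $R$ is stochastic, $RK\le R/\rho$ entrywise, and $\|\cdot\|_R$ is a norm. For nonnegative numbers $a_t$, Cauchy–Schwarz gives

$$
\Big(\sum_t\gamma^ta_t\Big)^2\le\frac\rho{\rho-\gamma^2}\sum_t\rho^ta_t^2 .\tag{8}
$$

Apply (8) with $a_t=v(K^tc)$, and put $h_t=|K^tc|^2$. By (6),

$$
R\,v(x)^2\le\frac\rho{\rho-\gamma^2}\sum_t\rho^t(RKh_t-Rh_{t+1})
\le\frac\rho{\rho-\gamma^2}\sum_t(\rho^{t-1}Rh_t-\rho^tRh_{t+1})
=\frac{R|c|^2}{\rho-\gamma^2}.
$$

Next apply (8) with $a_t=|K^tc|$. Since $|K^tc|^2\le K^t|c|^2$, we obtain

$$
|x|^2\le\frac{R|c|^2}{\delta(\rho-\gamma^2)} .
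$$

Substituting both bounds into (7) yields

$$
\|c\|_R\le\frac{\gamma\beta(1+2\sqrt\delta)}{2\sqrt{1-\gamma^2-\delta}}\,\|c\|_R .
$$

The factor is below one, so $c=0$. Then (6) gives $x=0$, a contradiction.

A step size replaces each eigenvalue $\lambda$ by $1-\eta+\eta\lambda$, which stays in the open unit disk. As $\delta\to0$, the hypothesis becomes $\gamma H/\kappa<\sqrt{1-\gamma^2}$, that is, $\kappa>\kappa_2$. ∎

## F Proof of Theorem 5

Use the exit instance with inner states $s=(s_0,s_1)\in\mathbb Z_n^2$ and zero offsets, in which action $a$ increases $s_a$ by one. By Lemma 10, a critic that is constant on the torus and has exact exit values induces the uniform policy. By translation invariance, both the source value $\bar V$ of the uniform policy and the optimal soft value of the target have this form. Thus $\bar V$ is a fixed point, and its policy is soft-optimal in the target.

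Let $\omega_0,\omega_1$ be $n$-th roots of unity. The function $x(s)=\omega_0^{s_0}\omega_1^{s_1}$, extended by zero to $g$ and $z$, satisfies

$$
Mx=\mu x,\quad\mu=\tilde\gamma\,\frac{\omega_1+\omega_0}2,\qquad
Nx=-\tilde\gamma\beta_0\,\frac{\omega_1-\omega_0}4\,x .\tag{9}
$$

Write $\omega_1=e^{i(\phi+\theta)}$ and $\omega_0=e^{i(\phi-\theta)}$. All the inequalities needed below are strict, and roots of unity approximate any angles. We may therefore choose $\theta$ and $\phi$ freely and then take $n$ large.

Choose $\theta\in(0,\pi/2)$ with $\cos\theta=\tilde\gamma$, and put $\rho=\tilde\gamma^2$ and $t=\frac12\beta_0\tan\theta$. Then $\mu=\rho e^{i\phi}$ and $Nx=-it\mu x$. Lemma 1 gives the eigenvalues

$$
\lambda_m=\mu^m-it\sum_{j=1}^m\mu^j,\qquad\lambda_\infty=\frac{-it\mu}{1-\mu}.
$$

Define

$$
\Lambda=\frac{t\rho}{1-\rho}=\frac{\tilde\gamma\beta_0}{2\sqrt{1-\tilde\gamma^2}} .
$$

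As $\delta\to0$, we have $\Lambda\to\kappa_2/\kappa$. So for small $\delta$, $\Lambda>1$ in part 1 and $\Lambda>2$ in parts 2 and 3.

**Part 1.** Taking $\phi=0$ gives $|\lambda_\infty|=\Lambda>1$.

For the measure statement, we use the argument of Lee et al. (2016). Let $U$ be the space of functions that vanish at $g,z$ and depend only on $s_0+s_1$ on the torus. Adding an element of $U$ to $V$ does not change $\pi_V$. Let $\mathcal X$ be the affine space of critics with exact exit values, taken modulo $U$. Then $\Phi_\infty$ induces real analytic maps $\Psi_0:\mathbb R^{\mathcal S}\to\mathcal X$ and $\Psi:\mathcal X\to\mathcal X$.

The eigenvalues of $D\Psi$ at $\bar V$ correspond to the pairs $\omega_0\ne\omega_1$. They are nonzero by (9). Both maps thus have surjective derivative at one point, and by analyticity almost everywhere. Their preimages of null sets are therefore null.

The center-stable manifold theorem (Shub 1987, Theorem III.7) applies to a local diffeomorphism whose derivative at a fixed point has an eigenvalue outside the closed unit disk. It gives a neighborhood of the fixed point in which all points whose forward orbits stay in that neighborhood lie on a $C^1$ submanifold of positive codimension. Any orbit converging to $\bar V$ eventually enters this null set. The initial critics of such orbits lie in a countable union of its preimages, which is null.

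**Part 2.** Take $\phi=-\vartheta$, where $\vartheta=\pi/(2(m-1))$. Concavity of the sine gives

$$
\mathrm{Re}(e^{im\vartheta}\lambda_m)=\rho^m+t\sum_{j=1}^m\rho^j\sin((m-j)\vartheta)\ge\rho^m+t\sum_{j=1}^m\rho^j\,\frac{m-j}{m-1}.
$$

Both factors in the last sum decrease with $j$, and the second has mean $1/2$. Chebyshev's sum inequality yields

$$
|\lambda_m|\ge\rho^m+\frac\Lambda2(1-\rho^m)>1 .
$$

**Part 3.** As $\phi$ varies, $\mu/(1-\mu)$ traces a circle with real center and radius $\rho/(1-\rho^2)$. For some $\phi$, therefore, $\mathrm{Re}\,\lambda_\infty=\Lambda/(1+\rho)>1$. Then $|1-\eta+\eta\lambda_\infty|>1$ for every $\eta>0$. ∎

## G Proof of Theorem 6

Dividing the rewards, values and errors by $\alpha$, we may assume $\alpha=1$. Put $\zeta=2H\varepsilon^2\le1/8$ and $S=(I+T)/2$.

Call $V$ a *subsolution* if $TV\ge V$. Every $V^\pi$ is a subsolution. Since $T$ is monotone, the maximum of two subsolutions is a subsolution, and so is $SV$ whenever $V$ is.

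**Claim.** *Let $V$ and $W$ be subsolutions with $0\le W-V\le\zeta$. Let $\pi\propto e^{Q_V+\xi}$, where $|\xi|\le\varepsilon$. Then $V^\pi\ge SW-\zeta$.*

Write $M=M_\pi$ and $G=G_\pi$, and put

$$
x=W-V,\qquad d=TW-W\ge0,\qquad f=(I-M)x .
$$

By (1) and Lemma 8, $T^\pi V\ge TV-\varepsilon^2/2\ge V-\varepsilon^2/2$. Also $T^\pi W\le TW$. Hence

$$
f=(W-T^\pi W)+(T^\pi V-V)\ge-d-\varepsilon^2/2 .
$$

Since $0\le x\le\zeta$ and $d\ge0$, it follows that $xf\le\zeta(f+d+\varepsilon^2/2)$. Using $Gf=x$, Lemma 9 gives

$$
G\,\mathrm{Var}_\pi(\gamma Px)\le2\zeta x-x^2+2\zeta Gd+\zeta H\varepsilon^2\le\tfrac32\zeta^2+2\zeta Gd .\tag{10}
$$

Next, $\hat\pi_W\propto\pi e^{\gamma Px-\xi}$ and $e^{2\zeta}\le4/3$. By (1) and Lemma 8,

$$
T^\pi W-W\ge d-\tfrac43\mathrm{Var}_\pi(\gamma Px)-\varepsilon^2 .
$$

Apply $G$, use $V^\pi-W=G(T^\pi W-W)$, and substitute (10):

$$
V^\pi-W\ge\big(1-\tfrac83\zeta\big)Gd-2\zeta^2-\tfrac12\zeta\ge\tfrac12d-\zeta .
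$$

The last step uses $Gd\ge d\ge0$ and $\zeta\le1/8$. This proves the claim.

Now let $V_k=V^{\pi_k}$ and $W_k=S^kV_0$. We show by induction that $V_k\ge W_k-\zeta$. This is clear for $k=0$. If it holds for $k$, the claim applies to $V=V_k$ and $W=\max(W_k,V_k)$. It gives

$$
V_{k+1}\ge SW-\zeta\ge W_{k+1}-\zeta .
$$

Finally, $V_k\le V^*$, and $S$ is a contraction with factor $(1+\gamma)/2$ and fixed point $V^*$. ∎

## H Proof of Theorem 7

Rescale so that $\alpha=1$, which leaves $b_V$ and $\beta$ unchanged. Let $\bar V$ be any fixed point, with policy $\bar\pi$ and bias $\bar b$. Write $M=M_{\bar\pi}$ and $G=G_{\bar\pi}$. All variances below are under $\bar\pi$. Define the norms

$$
\|x\|_*=\big\|G\,|(I-M)x|\big\|_\infty,\qquad[u]=\|G(u^2)\|_\infty^{1/2}.
$$

They satisfy $\|x\|_\infty\le\|x\|_*$, $[\mathbf 1]=\sqrt H$ and $\|G(uu')\|_\infty\le[u][u']$. Lemma 9 gives

$$
[\mathrm{sd}(\gamma Px)]^2\le2\|x\|_\infty\|x\|_*\le2\|x\|_*^2 .\tag{11}
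$$

**Step 1: Entering a neighborhood.** After the first iteration, the critics are policy values. By (3), Theorem 6 applies with $\varepsilon=\beta/2$, and its error term is at most $1/50$. Applied to the constant sequence $\bar\pi$, it gives $0\le V^*-\bar V\le1/50$. After the number of iterations stated in the theorem, the current critic $V$ satisfies $0\le V^*-V\le1/25$. Thus $x=V-\bar V$ has $\|x\|_\infty\le1/25$.

The critic $V$ is a subsolution, and $\hat\pi_V\propto\bar\pi e^{\gamma Px-\bar b}$. By (1) and Lemma 8,

$$
f:=(I-M)x=V-T^{\bar\pi}V\le\mathrm{KL}(\bar\pi\|\hat\pi_V)\le e^{4/25}\,\mathrm{Var}(\gamma Px)+\beta^2/4 .
$$

Since $G|f|=2Gf_+-x$, inequality (11) gives

$$
\|x\|_*\le\tfrac4{25}e^{4/25}\|x\|_*+\tfrac1{50}+\tfrac1{25}.
$$

Hence $\|x\|_*\le1/13$.

**Step 2: Contraction.** Suppose that $x=V-\bar V$ has $\|x\|_*\le1/13$. Let $\pi=\pi_V$ and $x^+=V^\pi-\bar V$. At each state, define

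$$
\chi^2=\sum_a\frac{(\pi-\bar\pi)^2}{\bar\pi}.
$$

We have $\pi\propto\bar\pi e^q$ with $q=\gamma P'x$, so

$$
\chi=\frac{\mathrm{sd}(e^q)}{\mathbb E_{\bar\pi}e^q}\le e^{2\|x\|_\infty}\big(\mathrm{sd}(\gamma Px)+2\delta\|x\|_\infty\big).
$$

The definition (3) gives $\beta\ge2\delta H\log2$, and hence $2\delta\sqrt H\le1/(5\log2)<0.29$. Together with (11), this yields

$$
[\chi]\le e^{2/13}(\sqrt2+0.29)\|x\|_*\le2\|x\|_* .\tag{12}
$$

At each state, $Q_{\bar V}$ equals $\log\bar\pi-\bar b$ plus a constant. Therefore

$$
T^\pi\bar V-\bar V=-\mathrm{KL}(\pi\|\bar\pi)-\langle\pi-\bar\pi,\bar b\rangle .
$$

Combining this with $x^+=T^\pi\bar V-\bar V+M_\pi x^+$ gives

$$
(I-M)x^+=-\mathrm{KL}(\pi\|\bar\pi)-\langle\pi-\bar\pi,\bar b\rangle+\langle\pi-\bar\pi,\gamma Px^+\rangle .
$$

Use $\mathrm{KL}(\pi\|\bar\pi)\le\chi^2$ and $|\langle\pi-\bar\pi,y\rangle|\le\chi\,\mathrm{sd}(y)$. Taking absolute values, applying $G$ and using (11), we get

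$$
\|x^+\|_*\le[\chi]^2+\tfrac12\beta\sqrt H\,[\chi]+\sqrt2\,[\chi]\,\|x^+\|_* .
$$

By (12),

$$
\|x^+\|_*\le\frac{4/13+1/5}{1-2\sqrt2/13}\,\|x\|_*\le\frac23\|x\|_* .
$$

The iterates stay in the neighborhood and converge to $\bar V$ at the stated rate. Since $\bar V$ was an arbitrary fixed point, it is unique.

Finally, if $\alpha=\kappa\delta$ and $\delta\to0$, then $\beta\sqrt H\to2H^{3/2}/\kappa$. This limit is below $1/5$ when $\kappa>10H^{3/2}$. ∎
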